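\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tg}{\mathrm{tag}}

\title{The Linear-Memory Threshold for Streaming Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sparse stochastic block model with $n$ nodes and two clusters of equal size, whose adjacency matrix is read once, column by column. With unlimited memory, almost all nodes can be classified as soon as the average degree diverges. Yun, Lelarge and Proutiere achieved this with $O(n)$ bits when the degree is much larger than $\log n$, which left open whether linear memory has any statistical cost. We show that it does, and that the critical degree is of order $\sqrt{\log\log n}$. Above a constant multiple of this value, a new polynomial-time algorithm classifies almost all nodes with $O(n)$ bits. Below a smaller multiple, no algorithm beats random guessing, even with $n(\log n)^{1/3}$ bits and unlimited computation. At bounded degree, $\Omega(n\log n)$ bits are necessary, which is the cost of storing the whole graph. The main obstacle to the lower bounds is that the stream shows every edge twice. We overcome it with a resampling argument that may be useful for other adjacency-list streams.
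\end{abstract}

\section{Introduction}

Community detection asks for a partition of a network into groups that are more densely connected inside than to each other. Its standard benchmark is the Stochastic Block Model (SBM). In the simplest version, $n$ nodes form two hidden clusters of equal size. Two nodes are joined with probability $p=af(n)/n$ within a cluster and $q=bf(n)/n$ across clusters, where $a>b$. The limits of inference are known when the graph is available in full. For constant $f$, one can beat a random guess exactly above the Kesten--Stigum threshold $(a-b)^2f>2(a+b)$ \cite{decelle,massoulie,mns1,mns2}. Almost all nodes can be classified exactly when $f\to\infty$ \cite{yp}.

Yun, Lelarge and Proutiere \cite{ylp} asked how these limits change when the columns of the adjacency matrix arrive in a stream and memory is scarce. The natural budget is $O(n)$ bits, the size of the answer. They gave an accurate algorithm within this budget for $f\gg\log n$. The range $1\ll f\lesssim\log n$ remained open, and it was possible that linear memory costs nothing at all.

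We determine the threshold up to a constant factor:
\begin{center}
\emph{community detection in one pass with $O(n)$ bits becomes possible at $f\asymp\sqrt{\log\log n}$.}
\end{center}
The transition is from no recovery to almost complete recovery. In particular, there are models whose signal-to-noise ratio tends to infinity, but in which every linear-memory algorithm performs like a coin toss. We also prove that for bounded $f$, however far above the Kesten--Stigum threshold, any nontrivial accuracy requires $\Omega(n\log n)$ bits.

The scale $\sqrt{\log\log n}$ has a simple interpretation. An edge takes about $\log n$ bits to store and carries $O(1)$ bits of information about the clusters. Storing edges therefore leaves a linear-memory algorithm short of information by a factor $\log n$. Passing labels along the arriving columns multiplies what is known by $e^{\Theta(f^2)}$ over the stream. The threshold is the point where the gain covers the deficit.

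To our knowledge, the condition $f\gg \log n$ had not been improved, and no superlinear memory lower bound was known for this problem. Wu et al.\ \cite{wu} proved that local streaming algorithms fail at bounded degree without side information, as do certain extensions of them with summary statistics. They did not treat general algorithms with limited memory. For the value of Max-Cut in edge streams, related planted instances give lower bounds of $\tilde\Omega(\sqrt n)$ in random order \cite{kks} and $\Omega(n)$ in adversarial order \cite{kk}. Liu, Nguyen, Singer and Woodruff \cite{lnsw} showed that finding a near-maximum cut takes $\Omega(n\log n)$ bits. Their proof appends chosen edges to a worst-case stream, which cannot be done in the SBM. Garg, Hastings, Pabbaraju and Sharan \cite{ghps} proved multi-pass bounds for detecting planted bicliques and sparse signals. Their random streams list only one side of a bipartite graph. In our model each edge appears in two columns, so the future of the stream depends on its past even when the clusters are given.

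Several of our ingredients have precedents. Cutting a stream into subcritical graphs with parity labels comes from \cite{kks}. Bounding the region that can influence a node is also the approach of \cite{wu}. Our resampling step is inspired by weak regularity \cite{fk}, by its use for linear hypergraphs \cite{knrs}, and by the pinning lemma \cite{montanari}. The algorithm uses the indirect edges of \cite{ylp} and, as in streaming PCA \cite{mcj}, a fresh batch of data for each iteration.

\section{Models and Problem Formulation}

Let $V=\{1,\dots,n\}$ with $n$ even. The clusters are described by a vector $\sigma\in\{0,1\}^V$, uniform among the vectors with $n/2$ ones. The adjacency matrix $A$ is symmetric with zero diagonal. Given $\sigma$, its entries above the diagonal are independent, and $\P[A_{uv}=1]$ equals $p=af/n$ if $\sigma_u=\sigma_v$ and $q=bf/n$ otherwise. The constants $a>b>0$ are fixed, $f=f(n)\ge1$, and $p,q$ are known. Logarithms and entropies are in base 2.

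The columns of $A$ arrive with their indices in uniformly random order, each exactly once. An algorithm with memory $M$ keeps at most $M$ bits between columns, and finally outputs an estimate $\hat\sigma$. Let $\varepsilon(n)\le1/2$ be the fraction of misclassified nodes, up to exchanging the two clusters. As in \cite{ylp}, the algorithm is \emph{asymptotically accurate} if $\E[\varepsilon(n)]\to0$. We call it \emph{uninformative} if $\E[\varepsilon(n)]\to1/2$.

\medskip
\noindent{\bf Problem 1. Clustering with linear memory.} For which $f$ is there an asymptotically accurate algorithm with $M=O(n)$?

\medskip
\noindent{\bf Problem 2. Clustering at bounded degree.} When $f=O(1)$, how much memory is needed to beat a random guess?

\medskip
Our lower bounds allow unlimited computation on each column and free access to a random string. They hold for every fixed arrival order, even one known in advance. They also cover the online algorithms of \cite{ylp}, which emit labels during the stream, since these labels can be kept in $2n$ extra bits. Our upper bound counts all working memory.

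\section{Clustering with Linear Memory}

\subsection{Necessary Conditions}

The first theorem bounds the information about the clusters that survives the stream.

\begin{theorem}\label{th:lower}
There is a constant $C=C(a)$ such that, for $n$ large enough, every algorithm with memory $M\ge n$ satisfies
\[
I(\sigma;\hat\sigma)\le n\,e^{Cf^2}\Big(\frac{M}{n\sqrt{\log n}}\Big)^{1/2}.
\]
If the right-hand side is $o(n)$, the algorithm is uninformative.
\end{theorem}

Thus $n(\log n)^{1/2-o(1)}$ bits are necessary whenever $f=o(\sqrt{\log\log n})$. At bounded degree we obtain the exact order, since $O(n\log n)$ bits then hold the entire graph with high probability (w.h.p.). This answers Problem 2.

\begin{theorem}\label{th:bounded}
If $f=O(1)$, every algorithm with memory $M=o(n\log n)$ is uninformative.
\end{theorem}

Here is the idea behind Theorem~\ref{th:lower}. We cut the stream into $T=\Theta(f^2)$ blocks, fix a small set of roots, and trace backward in time the nodes that can influence each root. These \emph{cones} are mostly disjoint. An observer who knows the relative labels inside each cone, and all labels outside the cones, still lacks about one bit per root. We then run the stream forward. The cones shrink to their roots, and we show that the missing bits stay missing.

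Two facts are needed at each block. First, when nodes leave the cones, the observer learns their labels but forgets which cone each came from. This exchange reveals little unless the memory has recorded a substantial part of the wiring, at a price of $\log n$ bits per node (Lemma~\ref{lem:switch}). Second, the new block must not reveal the missing bits. This is delicate because its edges have been seen before and could act as a key to the memory contents. We therefore resample each block after it is read. The resampling preserves the joint law of $\sigma$ and the final output, and it nearly restores independence (Lemma~\ref{lem:step}). Its cost is the reason for the square root on $\log n$.

\begin{remark}
Equal sizes are essential. With two clusters of different proportions and $f\to\infty$, the degree of a node already identifies its cluster with probability tending to one.
\end{remark}

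\subsection{Algorithm}

Spreading a label from a single node to the whole network takes about $\log n$ rounds of doubling, whereas one pass offers only about $f^2$ rounds. Our algorithm instead grows $n/\mathrm{polylog}(n)$ small groups in parallel. It stops when they cover about $n/\log n$ nodes, so that each covered node can still afford the name of its group. A spectral step aligns the signs of the groups. The names are then erased, and the aligned labels spread at a cost of $O(1)$ bits per node. Both growth phases take $O(\log\log n)$ rounds.

\medskip
\noindent{\bf Probes.} Fix disjoint sets $I_0,I_1$ of $r=\lfloor n/8\rfloor$ nodes, and ignore the columns indexed by them. The first $2r$ remaining columns are taken in consecutive pairs. The difference $z$ of the two columns of a pair, restricted to $I_0\cup I_1$, is called a \emph{probe}. Taking differences cancels the mean edge density. No probe is used twice.

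\medskip
\noindent{\bf Rounds.} A \emph{marking} is a vector $x\in\{0,\pm1\}^I$, where $I$ is $I_0$ or $I_1$. A node $u$ is marked if $x_u\ne0$, and the \emph{density} $\rho$ is the fraction of $I$ that is marked. A \emph{round} uses a batch of probes to replace $x$ by a marking $x'$ of the other set. Each probe $z$ casts a vote $y$:
\begin{itemize}
\item If $\rho f<1$, then $y=z_ux_u$ when $u$ is the only marked node in the support of $z$, and $y=0$ when there is no such node.
\item If $\rho f\ge1$, then $y=\sign(\sum_uz_ux_u)$, with $y=0$ in case of a tie.
\end{itemize}
A node $w$ of the other set takes $x'_w=yz_w$ from the first probe for which this product is nonzero. It stays unmarked if there is none. In the case $\rho f<1$, marks may carry \emph{tags}, and $w$ then inherits the tag of $u$.

\medskip
Algorithm~\ref{alg:main} gives the whole procedure. The constants $D$, $C'$ and $C_0$ depend only on $a,b$, and are chosen large in this order. Outside the rounds, ties in signs are broken as $+1$.

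\begin{algorithm}[t]\small
\caption{Grow, align and spread}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} the stream of columns, $p$, $q$
\STATE {\bfseries Initial:} erase the ones of each column independently, so that $f=C_0\sqrt{\log\log n}$, and rescale $p,q$ accordingly. Set $B\leftarrow\lceil Dn/f^2\rceil$ and $k\leftarrow\lfloor r/\log^{13}n\rfloor$.
\STATE {\bfseries Step 1 (grow):} mark $k$ seeds in $I_0$ with $+1$ and give them distinct tags. Run rounds of $B$ probes until $\rho\ge1/\log n$.
\STATE {\bfseries Step 2 (align):} let $\Xi$ be the zero $k\times k$ matrix and read $B$ probes. Whenever the support of a probe contains exactly two marked nodes $u,w$, add $z_uz_wx_ux_w$ to $\Xi_{\tg(u),\tg(w)}$ and to $\Xi_{\tg(w),\tg(u)}$. Compute a top eigenvector $\xi$ of $\Xi$. Set $x_u\leftarrow x_u\,\sign(\xi_{\tg(u)})$ and erase the tags.
\STATE {\bfseries Step 3 (spread):} run $\lceil C'\log\log n\rceil$ rounds of $B$ probes, then one round of $\lfloor r/2\rfloor$ probes.
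\STATE {\bfseries Step 4 (classify):} skip the unused probes. Split $V$, and also the next $2r$ usable columns, into $\lceil\sqrt f\rceil$ nearly equal parts. For each such column $v$, let $\hat s_v\leftarrow\sign\sum_u(A_{uv}-\frac{p+q}2)x_u$. While the $i$-th part of the columns is read, each node $w$ in the $i$-th part of $V$ accumulates $\sum_vA_{wv}\hat s_v$. It then keeps only the sign.
\STATE {\bfseries Output:} the partition of $V$ given by these signs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
If $f\ge C_0\sqrt{\log\log n}$, Algorithm~\ref{alg:main} is asymptotically accurate. It runs in polynomial time with $O(n)$ bits of memory.
\end{theorem}

Theorems~\ref{th:lower} and~\ref{th:upper} together answer Problem 1.

\begin{corollary}
There are constants $0<c_0<C_0$, depending only on $a,b$, such that:\\
(a) if $f\le c_0\sqrt{\log\log n}$, every algorithm with at most $n(\log n)^{1/3}$ bits is uninformative;\\
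(b) if $f\ge C_0\sqrt{\log\log n}$, there is an asymptotically accurate algorithm with $O(n)$ bits.
\end{corollary}

\section{Conclusion}

Restricting a one-pass algorithm to linear memory moves the threshold for community detection from constant degree to degree $\Theta(\sqrt{\log\log n})$. At bounded degree, no summary that is asymptotically smaller than the graph can be maintained and still be useful. We have not shown that the threshold has a sharp constant. For unbounded $f$, we also do not know whether the factor $\sqrt{\log n}$ in Theorem~\ref{th:lower} can be replaced by $\log n$.

\appendix
\section{Proofs}

\subsection{Preliminaries for the lower bounds}

{\bf A more informative input.} Labels are added modulo 2. Let $G\sim G(n,p)$ be independent of $\sigma$, and put $d=np$. Let $X$ be the graph $G$ with each edge $uv$ labeled by $\sigma_u+\sigma_v$. Give each pair of nodes an independent coin of bias $q/p$. Keeping the edges of label 0, and the edges of label 1 whose coin succeeds, produces the SBM.

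We fix these coins, the arrival order and the randomness of the algorithm. All bounds below are uniform in these choices. Cut the order into consecutive blocks $B_1,\dots,B_T$, each of size at most $2n/T$. Let $G_t$ and $X_t$ consist of the edges of $G$ and $X$ with an end in $B_t$. The memory state after block $t$ is
\[
w_t=\phi_t(w_{t-1},X_t)\in\{0,1\}^M,
\]
where $w_0$ and the maps $\phi_t$ are deterministic. It suffices to bound $n-H(\sigma|w_T)$. Such a bound also holds for $n-H(\sigma|\hat\sigma)\ge I(\sigma;\hat\sigma)$. If it is $o(n)$, the algorithm is uninformative, because $H(\sigma|\hat\sigma)\le1+nh_2(\E[\varepsilon(n)])$, where $h_2$ is the binary entropy. We will use that $H(\sigma)\ge n-\log(n+1)$.

Both lower bounds rest on the following lemma, in which $\sigma\in\{0,1\}^V$ may have any law. Define
\[
\err(L)=\frac{L+T\sqrt n\log(n+1)}{\lfloor\frac12\log n\rfloor}.
\]

\begin{lemma}\label{lem:switch}
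Let $\mathcal D$ be a random variable that determines a set $N\subseteq V$. Let $\Gamma$ be the group of permutations of $N$ that preserve each block; it acts on functions defined on $N$. Let $\pi:N\to V$ be a random map, and put $\ell=(\sigma_v+\sigma_{\pi(v)})_{v\in N}$. Suppose that
\[
\E\,\KL\big(\law(\pi|\sigma,\mathcal D)\,\|\,Q\big)\le L
\]
for $\Gamma$-invariant laws $Q$, which may depend on $(\sigma,\mathcal D)$. Then
\[
H(\sigma|\sigma_N,\mathcal D)\ge H(\sigma|\pi,\ell,\mathcal D)-\err(L).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:lower}}

Take $T=\lceil64\max(1,d)^2\rceil$ and put $\nu=M/(n\sqrt{\log n})$. We may assume $\nu\le1$ and $T=O(\log\log n)$, as the claim is otherwise trivial. We set up the argument and state two lemmas, which are proved afterwards.

\medskip
\noindent{\bf Rectangles.} For $s\le t$, the \emph{piece} $\{s,t\}$ consists of the pairs of nodes with one end in $B_s$ and the other in $B_t$. Two different inputs $X_s,X_t$ share only the piece $\{s,t\}$. A \emph{rectangle} is a set of labeled graphs that is a Cartesian product over the pieces. A vector $\tau\in\{0,1\}^V$ \emph{agrees} with a labeled graph if every edge $uv$ has label $\tau_u+\tau_v$. The labeled graphs that agree with $\tau$ form a rectangle $C_\tau$. We use the same symbol for its projections onto sets of pieces.

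\medskip
\noindent{\bf Cones.} Fix a set $S$ of $m$ roots. Put $U_T=S$, and let $U_{t-1}$ be the union of the components of $(V,G_t)$ that meet $U_t$. Define the labeled graph
\[
Y_t=\bigcup_{s>t}X_s[U_{s-1}],
\]
regarded as a graph on $U_t$. Once the sets $U_s$ are given, $Y_t$ is the restriction of $X$ to a fixed set of pairs. Two properties follow from the definitions.
\begin{itemize}
\item[(P1)] No edge of $X_t$ has exactly one end in $U_{t-1}$.
\item[(P2)] Every component of $Y_t$ contains a root. Hence at most $2^m$ vectors agree with $Y_t$ and take prescribed values outside $U_t$.
\end{itemize}

The \emph{record} $Z_0$ of $G$ lists the number of edges in each piece. For each $t$ and each $v\in U_{t-1}\setminus U_t$, it also lists $t$, the distance from $v$ to $U_t$ in $G_t$, and the first block containing a $G_t$-neighbor of $v$ that is closer to $U_t$.

The labeled graphs with a given record form a rectangle $R_0$. To see this, fix $t$ and assign distance $0$ to $U_t$ and distance $\infty$ to $V\setminus U_{t-1}$. The entries for $t$ are correct exactly when no edge of $G_t$ joins nodes whose distances differ by more than one, and each listed node has a closer neighbor in its listed block and none in an earlier block. This is a conjunction of conditions on single pieces, and so are the edge counts. Let $\Omega$ be the set of all unlabeled graphs with the recorded edge counts.

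\medskip
\noindent{\bf Systems.} A \emph{system at time $t$} is a finitely supported random triple $(Z,\sigma,X)$ with the following properties.
\begin{itemize}
\item $Z$ determines a record, a rectangle $R\subseteq R_0$ and a state $w_t$. Almost surely $X\in R\cap C_\sigma$.
\item Applying $\phi_{t+1},\dots,\phi_T$ to $X$, starting from $w_t$, gives a state $w_T$ such that $(\sigma,w_T)$ has the same law as in the true execution.
\end{itemize}
The graph $X$ need not have its original law. A system has three nonnegative parameters:
\begin{align*}
F&=m-H(\sigma|Z,Y_t,\sigma_{V\setminus U_t}),\\
J&=\E\log|R\cap C_\sigma|-H(X|\sigma,Z),\\
L&=\E\log|\Omega|+n-H(\sigma,X|Z).
\end{align*}
Here $F$ counts the root bits that are no longer hidden, $J$ is the mean divergence of $X$ from the uniform law on $R\cap C_\sigma$, and $L$ measures everything that $Z$ has revealed. The original triple $(Z_0,\sigma,X)$, with $R=R_0$, is a system at time 0.

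\begin{lemma}\label{lem:init}
The initial system has $J_0=0$, $L_0=O(n\log T)$ and $F_0\le T4^Tm^2/n+\log(n+1)$.
\end{lemma}

\begin{lemma}\label{lem:step}
Take a system at time $t-1$ with parameters $F,J,L$, and an integer $j\ge1$. Put $\eta=(J+M)/j$. There is a system at time $t$ whose parameters satisfy
\[
L'\le L+j(2n+J+TM),\qquad J'\le2F+4J+\eta,\qquad F'\le F+2J+\eta+\err(L').
\]
\end{lemma}

Apply Lemma~\ref{lem:step} for $t=1,\dots,T$ with $j=\lceil\sqrt{\log n}\rceil$, and put $\Phi_t=F_t+2J_t$. As long as $\Phi_0,\dots,\Phi_{t-1}\le n$, we have $L_t=O(jT^2M)$ and $\eta\le2M/j$. Hence
\[
\Phi_t\le5\Phi_{t-1}+g,\qquad\text{where } g=O\big(T^2M/\sqrt{\log n}\big)=O(T^2\nu n).
\]
If $5^T(F_0+g)\le n$, induction gives $F_T\le5^T(F_0+g)$. At time $T$, the variable $Z$ determines $w_T$, and $(\sigma,w_T)$ has its true law. Therefore, in the true execution,
\begin{equation}\label{eq:roots}
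m-H(\sigma_S|w_T,\sigma_{V\setminus S})\le5^T(F_0+g).
\end{equation}
If $5^T(F_0+g)>n$, then \eqref{eq:roots} is trivial.

Partition $V$ into $\lceil\nu^{-1/2}\rceil$ sets $S$, each of size at most $2n\sqrt\nu$. By the chain rule,
\begin{equation}\label{eq:sum}
H(\sigma|w_T)\ge\sum_SH(\sigma_S|w_T,\sigma_{V\setminus S}).
\end{equation}
Summing \eqref{eq:roots} gives $n-H(\sigma|w_T)\le e^{O(T)}n\sqrt\nu$. Since $T=O(f^2)$, the theorem follows.

\subsection{Proof of Lemma~\ref{lem:switch}}

All entropies are conditional on $\mathcal D$. Put $k=\lfloor\frac12\log n\rfloor$. Given $(\pi,\ell,\mathcal D)$, draw copies $\sigma^1,\dots,\sigma^k$ of $\sigma$, independently of each other and of $\sigma$. Define $\delta:V\to\{0,1\}^k$ by $\delta(v)=(\sigma^i_v+\sigma_v)_{i\le k}$. All copies have the same $\ell$, so the restriction of $\delta$ to $N$ satisfies $\delta_N=\delta\circ\pi$. Moreover,
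\begin{equation}\label{eq:rep}
kH(\sigma|\pi,\ell)=H(\delta|\sigma,\pi)=H(\delta|\sigma)-I(\delta;\pi|\sigma).
\end{equation}

The orbit $\Gamma\delta_N$ is determined by how often each of the $2^k\le\sqrt n$ values occurs in each block. So there are at most $(n+1)^{T\sqrt n}$ orbits. Since $(\sigma,\delta_N)$ determines every $\sigma^i_N$,
\[
H(\delta|\sigma)\le H(\delta_N)+kH(\sigma|\sigma_N)\le T\sqrt n\log(n+1)+\E\log|\Gamma\delta_N|+kH(\sigma|\sigma_N).
\]
Now fix $\delta$ and draw $\pi^*$ from $Q$. The law of $\delta\circ\pi^*$ is $\Gamma$-invariant, so the event $\delta\circ\pi^*=\delta_N$ has probability at most $1/|\Gamma\delta_N|$. The true map $\pi$ always lies in this event. Thus
\[
I(\delta;\pi|\sigma)=\E\,\KL(\law(\pi|\sigma,\delta)\|Q)-\E\,\KL(\law(\pi|\sigma)\|Q)\ge\E\log|\Gamma\delta_N|-L.
\]
Insert both bounds in \eqref{eq:rep}. The orbit sizes cancel, and dividing by $k$ proves the lemma.

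\subsection{Proof of Lemma~\ref{lem:init}}

Given its edge counts, $G$ is uniform on $\Omega$ and independent of $\sigma$. Hence $J_0=0$, and $L_0$ is at most $\log(n+1)$ plus the entropy of the node entries of the record.

At most $4n^2/T$ ordered pairs of nodes have an end in a given block. Group the nodes of a path into consecutive pairs. The expected number of paths of length $h$ that start at $v$ and lie in a single $G_t$ is then at most $Td^h(4/T)^{\lfloor h/2\rfloor}\le T^{3/2}4^{-h}$. So the recorded distance of $v$ has mean at most $T^{3/2}$, and entropy $O(\log T)$. Its other two entries take at most $(T+1)^2$ values. This proves the bound on $L_0$.

Let $c$ be the number of components of $Y_0$. Given $G$, the pair $(Y_0,\sigma_{V\setminus U_0})$ takes at most $2^{n-c}$ values. Therefore
\[
F_0\le m-\E c+\log(n+1).
\]
The graph $Y_0$ is the union of the connected graphs built from each root separately. Suppose those of roots $o\ne o'$ intersect. After erasing loops we find a path from $o$ to $o'$ whose $i$-th edge lies in $G_{t_i}$, where $t_1,\dots,t_h$ is first non-increasing and then non-decreasing. There are at most $(h+1)2^{2T+h}$ such sequences. For each of them, pairing consecutive interior nodes leaves at most $n^{h-1}(4/T)^{h/2-1}$ choices of path. The probability of an intersection is thus at most
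\[
\frac{T4^T}{4n}\sum_{h\ge1}(h+1)\Big(\frac{4d}{\sqrt T}\Big)^h\le\frac{T4^T}n .
\]
Each root whose graph meets no other contributes a component. Hence $m-\E c\le T4^Tm^2/n$.

\subsection{Proof of Lemma~\ref{lem:step}}

Throughout this proof, all laws and entropies are conditional on $Z$. Write $X=(x,\bar x)$, where $x=X_t$ and $\bar x$ collects the other pieces. Accordingly write $R=P\times\bar P$. Let $y$ be the part of $Y_{t-1}$ that lies in $\bar x$. Put $\sigma^\circ=\sigma_{V\setminus U_{t-1}}$ and $O=(x,y,\sigma^\circ)$. Since $R\cap C_\sigma$ is a product,
\begin{equation}\label{eq:J}
J=\big[\E\log|P\cap C_\sigma|-H(x|\sigma)\big]+\big[\E\log|\bar P\cap C_\sigma|-H(\bar x|\sigma)\big]+I(x;\bar x|\sigma),
\end{equation}
and the three terms are nonnegative. We twice use Gibbs' inequality: $H(W)\le-\E\log\psi(W)$ whenever $\psi\ge0$ has total mass at most one.

\medskip
\noindent{\bf Step 1. Revealing the block.} Under the uniform law on $R\cap C_\sigma$, and given $Y_{t-1}$, the variable $x$ is uniform on some set $P^*$. By (P1), $P^*$ consists of the elements of $P$ whose edges inside $U_{t-1}$ are those prescribed by $Y_{t-1}$ and whose other edges agree with $\sigma^\circ$. So $P^*$ depends only on $(Y_{t-1},\sigma^\circ)$, and $H(x|Y_{t-1},\sigma^\circ)\le\E\log|P^*|$. The chain rule for divergence gives $\E\log|P^*|-H(x|\sigma,Y_{t-1})\le J$. Thus $I(\sigma;x|Y_{t-1},\sigma^\circ)\le J$, and
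\begin{equation}\label{eq:O}
H(\sigma|O)\ge m-F-J.
\end{equation}

\medskip
\noindent{\bf Step 2. A second labeling.} Draw $\tau$ from $\law(\sigma|O)$, independently of $(\sigma,X)$ given $O$. Then $(\tau,x,y)$ has the law of $(\sigma,x,y)$. In particular, $\tau$ agrees with $x$ and $y$, and it equals $\sigma$ outside $U_{t-1}$. Define the rectangles
\[
P_0=P\cap C_\tau,\qquad\bar P_0=\{\bar x^*\in\bar P:\ \tau\text{ agrees with }y(\bar x^*)\}.
\]
Given $(\sigma,x)$, draw $\bar x^*$ uniformly from $\bar P\cap C_\sigma$. Let $\psi(s)$ be $2^{-m}$ times the probability that the vector $s$ agrees with $x$ and $y(\bar x^*)$ and equals $\sigma$ outside $U_{t-1}$. By (P2), $\psi$ has mass at most one. Therefore
\[
H(\tau|\sigma,x)\le m+\E\log|\bar P\cap C_\sigma|-\E\log|\bar P_0\cap C_\sigma|.
\]
Also $H(\bar x|\sigma,x,\tau)=H(\bar x|\sigma,x)+H(\sigma|O)-H(\tau|\sigma,x)$. With \eqref{eq:J} and \eqref{eq:O}, this yields
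\begin{equation}\label{eq:bar}
\E\log|\bar P_0\cap C_\sigma|-H(\bar x|\sigma,x,\tau)\le F+2J.
\end{equation}

\medskip
\noindent{\bf Step 3. Resampling the block.} Let $w_t,\dots,w_T$ be the states computed from $w_{t-1}$ and $X$, and put
\[
\Theta=(\sigma,\bar x,w_{t+1},\dots,w_T).
\]
Call $x^*$ \emph{compatible} with $\Theta$ if $\sigma$ agrees with $x^*$, and if running blocks $t+1,\dots,T$ on $(x^*,\bar x)$ from the state $w_t$ produces the states listed in $\Theta$. We do not require that $x^*$ produce $w_t$. The compatible $x^*$ form a rectangle: once all states are prescribed, the condition at a block $s>t$ involves $x^*$ only through the piece $\{t,s\}$.

Given $(x,\tau)$, let $\Theta_1,\dots,\Theta_j$ be copies of $\Theta$, independent of each other and of $\Theta$. Put $Z^i=(Z,\tau,w_t,\Theta_1,\dots,\Theta_i)$. Let $P_i$ be the rectangle of elements of $P_0$ compatible with $\Theta_1,\dots,\Theta_i$. It is determined by $Z^i$ and contains $x$, so
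\[
\Delta_i:=\E\log|P_i|-H(x|Z^i)\ge0.
\]
By \eqref{eq:J}, $\Delta_0\le J+M$. Hence we can fix $i<j$ with $\Delta_i-\Delta_{i+1}\le\eta$.

Given $(Z^i,\Theta)$, draw $x'$ uniformly from the elements of $P_i$ that are compatible with $\Theta$. Set
\[
Z'=Z^i,\qquad X'=(x',\bar x),\qquad R'=P_i\times\bar P_0.
\]
Then $X'\in R'\cap C_\sigma$ and $R'\subseteq R$. Running the remaining blocks on $X'$ from $w_t$ gives the same $w_T$ as before. So $(Z',\sigma,X')$ is a system at time $t$.

The triple $(Z^i,\Theta,x)$ has the law of $(Z^{i+1},x)$, and $\Theta$ is a function of $(Z',\sigma,X')$. Consequently,
\begin{align}
H(\sigma,X'|Z')&=H(\Theta|Z')+\E\log|P_{i+1}|=H(\sigma,X|Z')+\Delta_{i+1}\label{eq:up}\\
&=H(x|Z')+H(\sigma,\bar x|x,\tau)+\Delta_{i+1}\nonumber\\
&\ge\E\log|P_i|+H(\sigma,\bar x|x,\tau)-\eta.\label{eq:key}
\end{align}

\medskip
\noindent{\bf Step 4. The bound on $L'$.} By \eqref{eq:up}, $L'-L\le I(\sigma,X;Z')$. The pair $(\tau,w_t)$ contributes at most $n+M$ to this information. The $\Theta_l$ are conditionally independent given $(x,\tau)$, so each contributes at most
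\[
I(x;\Theta|\tau,w_t)\le I(x;\tau,w_t,\Theta)\le H(\sigma)+I(x;\bar x|\sigma)+H(\tau)+TM\le2n+J+TM.
\]
Since $i+1\le j$, the bound follows.

\medskip
\noindent{\bf Step 5. The bound on $J'$.} By \eqref{eq:key} and \eqref{eq:bar},
\begin{equation}\label{eq:Jp}
J'\le\E\log\frac{|P_i\cap C_\sigma|}{|P_i|}+H(\sigma|Z')-H(\sigma|x,\tau)+F+2J+\eta.
\end{equation}
Let $\chi(s)=\P[s\text{ agrees with }y\mid\tau]$. On the vectors $s$ that equal $\tau$ outside $U_{t-1}$, define
\[
\psi(s)=2^{-m}\chi(s)\,|P_i\cap C_s|/|P_i|.
\]
Any element of $P_i$, combined with any possible $\bar x$, lies in $R_0$. So (P2) again shows that $\psi$ has mass at most one. By Gibbs' inequality, the first two terms of \eqref{eq:Jp} sum to at most $m-\E\log\chi(\sigma)$.

Given $(\sigma,\tau)$, the variable $y$ lies in a set of measure $\chi(\sigma)$ under $\law(y|\tau)$. Hence
\[
-\E\log\chi(\sigma)\le I(\sigma;y|\tau)\le I(x;y|\tau)+I(\sigma;y|x,\tau)\le J+H(\sigma|x,\tau)-H(\sigma|O).
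\]
Here we used $I(x;y|\tau)=I(x;y|\sigma)\le J$ and $H(\sigma|x,y,\tau)=H(\sigma|O)$. Substituting in \eqref{eq:Jp} and using \eqref{eq:O} gives $J'\le2F+4J+\eta$.

\medskip
\noindent{\bf Step 6. The bound on $F'$.} Expand the two sides of \eqref{eq:key}:
\begin{align*}
H(\sigma,X'|Z')&\le\E\log|P_i|+H(y|\tau)+H(\sigma|x',y,Z')+H(\bar x|\sigma,y),\\
H(\sigma,\bar x|x,\tau)&=H(y|x,\tau)+H(\sigma|O)+H(\bar x|\sigma,x,y).
\end{align*}
In $H(y|\tau)$ and $H(y|x,\tau)$ we may replace $\tau$ by $\sigma$. The entropies of $y$ and $\bar x$ then add up to $H(\bar x|\sigma)$ in the first line, and to $H(\bar x|\sigma,x)$ in the second. These differ by at most $J$, so
\begin{equation}\label{eq:flip}
H(\sigma|x',y,Z')\ge H(\sigma|O)-J-\eta\ge m-F-2J-\eta.
\end{equation}

Apply Lemma~\ref{lem:switch} to the new system, with $N=U_{t-1}\setminus U_t$ and $\mathcal D=(Z',Y_t(X'),\sigma^\circ)$. For any graph, let $\pi(v)$ be the smallest node of $U_t$ connected to $v$ by edges with an end in $B_t$, or a fixed root if there is none. For $X'$ such a node always exists, and $\ell_v$ is the sum of the labels along a path of $x'$. Thus $(\pi,\ell,\mathcal D)$ is a function of $(x',y,Z')$.

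Keep the sets $U_s$ fixed. Let $Q$ be the law of $\pi$ for a uniform graph in $\Omega$, conditioned to coincide with $X'$ on the pairs that define $Y_t$. These pairs lie inside $U_t$, and $\Gamma$ preserves every piece, so $Q$ is $\Gamma$-invariant. By the chain rule and data processing, the divergence in Lemma~\ref{lem:switch} is at most $\E\log|\Omega|-H(X'|\sigma,Z')\le L'$. We conclude that
\[
m-F'=H(\sigma|\sigma_N,\mathcal D)\ge H(\sigma|x',y,Z')-\err(L').
\]
Together with \eqref{eq:flip}, this completes the proof.

\subsection{Proof of Theorem~\ref{th:bounded}}

At bounded degree we can sort the roots by the shape of their neighborhood, which removes the need for resampling. Let $d\le d_0$ and fix $\eta>0$. We choose constants $h$, $T$ and $\gamma$, in this order. Let $S$ be a set of at most $\gamma n$ roots.

\medskip
\noindent{\bf Step 1. Shapes.} The \emph{ball} of a root consists of the root and all edges of $G$ with an end at distance less than $2h$ from it. The ball is \emph{simple} if it is a tree whose nodes lie in distinct blocks. Its \emph{shape} is then the corresponding rooted tree $\mathcal T$ on block indices.

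For a shape $\mathcal T$, let $\mathcal U_T$ consist of its root. Obtain $\mathcal U_{t-1}$ from $\mathcal U_t$ as follows: for every edge $\alpha\beta$ with $\alpha\in\mathcal U_t$, $\beta\notin\mathcal U_t$ and $t\in\{\alpha,\beta\}$, add $\beta$ and its children. Then no edge at $t$ leaves $\mathcal U_{t-1}$. The shape is \emph{safe} if $\mathcal U_0$ has no node at depth $2h$. A root is \emph{good} if its ball is simple, has a safe shape, and is disjoint from the balls of all other roots.

Suppose a simple ball is unsafe. It then contains a path $v_0,\dots,v_{2h}$ from the root such that one node can be picked from each pair $\{v_{2i-2},v_{2i-1}\}$, $i\le h$, with strictly decreasing block indices. Using only the pairs with $i\ge2$, the expected number of such paths is at most
\[
2^{h-1}\binom T{h-1}\Big(\frac2T\Big)^{h-1}d_0^{2h}\le\frac{(4d_0^2)^h}{(h-1)!}.
\]
This tends to zero as $h\to\infty$, uniformly in $T$. For fixed $h$, counting paths shows that a ball fails to be simple with probability $O(1/T)+o(1)$, and meets another ball with probability $O(\gamma)$. So the constants can be chosen to make each root good with probability at least $1-\eta$.

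\medskip
\noindent{\bf Step 2. A single shape.} Fix a safe shape $\mathcal T$, and let $S_{\mathcal T}$ be the set of good roots with this shape. Let $V_\alpha$ be the set of nodes of their balls in block $\alpha$. Let $Z$ consist of the sets $V_\alpha$ and all unlabeled edges outside these balls. The remaining edges form one perfect matching between $V_\alpha$ and $V_\beta$ for each edge $\alpha\beta$ of $\mathcal T$. Every choice of these matchings gives the same $Z$ and has the same probability. Given $Z$, they are therefore independent, uniform, and independent of $\sigma$.

Put $U_t=\bigcup_{\alpha\in\mathcal U_t}V_\alpha$. An edge \emph{leaves} a set if it has exactly one end in it. Let $\mathcal C_t$ consist of $\sigma_{V\setminus U_t}$ and all labeled edges that do not leave $U_t$. Define
\[
H_t=H(\sigma|Z,w_1,\dots,w_t,\mathcal C_t).
\]
Given $G$, the variable $\mathcal C_0$ takes at most $2^{n-|S_{\mathcal T}|}$ values. Hence $H_0\ge\E|S_{\mathcal T}|-\log(n+1)$. We claim that $H_t\ge H_{t-1}-\err(TM)$.

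Let $\mathcal D$ consist of $Z$, $w_1,\dots,w_t$, $\sigma_{V\setminus U_{t-1}}$, and the labeled edges that leave neither $U_t$ nor $U_{t-1}$. Let $N$ be the union of the sets $V_\beta$ over the edges $\alpha\beta$ used to form $\mathcal U_{t-1}$, and let $\pi$ send each node of $N$ to its parent. No edge of $X_t$ leaves $U_{t-1}$, so $w_t$ is a function of $w_{t-1}$ and $\mathcal C_{t-1}$. It follows that $H_{t-1}=H(\sigma|\pi,\ell,\mathcal D)$. Before conditioning on the states, $\pi$ is given by uniform matchings, and the states have at most $TM$ bits. Lemma~\ref{lem:switch} gives
\[
H(\sigma|\sigma_N,\mathcal D)\ge H_{t-1}-\err(TM).
\]

The pair $(\sigma_N,\mathcal D)$ determines $\sigma$ outside $U_t$. Thus $H_t=H(\sigma|\sigma_N,\mathcal D,E)$, where $E$ is the set of edges that leave $U_{t-1}$ but not $U_t$. The blocks that see $E$ are at distance 2 or 3 from $\mathcal U_t$ in $\mathcal T$. The blocks that see an edge leaving $U_t$ are at distance 0 or 1. Given $(\sigma_N,\mathcal D)$, each constraint $w_s=\phi_s(w_{s-1},X_s)$ therefore involves either $E$ alone, or only $\sigma_{U_t}$ and the edges leaving $U_t$. The conditional law factorizes, so $E$ is independent of $\sigma_{U_t}$. This proves the claim.

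Since $T$ is constant and $M=o(n\log n)$, we obtain
\[
H(\sigma|Z,w_T,\sigma_{V\setminus S_{\mathcal T}})\ge\E|S_{\mathcal T}|-o(n).
\]

\medskip
\noindent{\bf Step 3. Summation.} There are boundedly many shapes, and the variable $Z$ of any one shape determines all the sets $S_{\mathcal T'}$. Condition on these sets and use the chain rule:
\[
H(\sigma_S|w_T,\sigma_{V\setminus S})\ge\sum_{\mathcal T}\E|S_{\mathcal T}|-o(n)\ge(1-\eta)|S|-o(n).
\]
Partition $V$ into $O(1/\gamma)$ such sets $S$. By \eqref{eq:sum}, $H(\sigma|w_T)\ge(1-\eta)n-o(n)$. As $\eta$ is arbitrary, the theorem follows.

\subsection{Proof of Theorem~\ref{th:upper}}

{\bf Preliminaries.} We return to the notation of Algorithm~\ref{alg:main}, with $f=C_0\sqrt{\log\log n}$, and write $s_v=(-1)^{\sigma_v}$. Steps 1--3 of the algorithm involve at most $n/2$ nodes. The law of their labels has bounded density with respect to independent uniform signs. To prove statements that hold w.h.p.\ about these steps, we may thus take the labels independent. Given the labels of $I_0\cup I_1$, the probes are then i.i.d.

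The \emph{bias} of a marking is $\beta=\sum_ux_us_u/(\rho r)$. The next lemma describes one round and is proved at the end.

\begin{lemma}\label{lem:round}
There are constants $0<c_1<1<C_1$, depending only on $a,b$, with the following property. Consider a round of $B\le r$ probes, where $\rho$, $\beta$ and $B/n$ are at least $(\log n)^{-O(1)}$. Put $\lambda=\rho f$. With probability at least $1-n^{-1/2}$, the new density and bias satisfy
\[
c_1\le\frac{\rho'}{\min\{1,(Bf/n)\min(1,\lambda)\}}\le C_1,\qquad\beta'\ge c_1\min\big\{1,\beta\sqrt{\max(1,\lambda)}\big\}.
\]
\end{lemma}

We also use two standard results. The matrix Bernstein inequality \cite{tropp} concerns independent centered symmetric $k\times k$ matrices $W_i$ of norm at most $K$. With $v=\|\sum_i\E W_i^2\|$, it states that
\[
\P\Big[\Big\|\sum_iW_i\Big\|\ge t\Big]\le2k\exp\Big(-\frac{t^2}{2v+2Kt/3}\Big).
\]
The Davis--Kahan theorem \cite{dk} implies that, for a unit vector $u$, a number $\theta>0$ and a symmetric matrix $W$, a top unit eigenvector of $\theta uu^T+W$ is within $O(\|W\|/\theta)$ of $u$ or $-u$.

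\medskip
\noindent{\bf Step 1.} Multiply each mark by the true label of the seed whose tag it carries. Since $\rho f<1$ throughout this step, the modified marking obeys the same update rule, and it starts with bias 1. By Lemma~\ref{lem:round}, each round multiplies the density by a factor between $c_1D$ and $2C_1D$, and the modified bias by at least $c_1$. So w.h.p.\ the step ends after
\[
h\le\frac{13\log\log n}{\log(c_1D)}
\]
rounds, with $\rho=\Theta(1/\log n)$. For $D$ large, the final modified bias is at least $c_1^h\ge1/\log n$. Put $\mu_i=\sum_{\tg(u)=i}x_us_u$. Then
\begin{equation}\label{eq:mu}
\|\mu\|_1\ge\rho r/\log n\ge r/\log^2n.
\end{equation}

Let $g_i$ be the number of nodes with tag $i$. By the Chernoff bound, $O(Bg_if/n+\log^2n)$ probes of a round vote with tag $i$. Given the votes and the column labels, the entries of these probes on the other set are independent, and each is nonzero with probability $O(f/n)$. A second Chernoff bound gives $g_i'\le C_2Dg_i+\log^3n$, with $C_2=C_2(a,b)$. W.h.p.\ this holds for all tags and all rounds. We have $(c_1D)^h\le\rho r/k=O(\log^{12}n)$, and $(C_2/c_1)^h\le\log n$ for $D$ large. Hence, at the end of the step,
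\[
\max_ig_i=O\big((C_2D)^h\log^3n\big)=O(\log^{16}n).
\]
We now fix $D$, also requiring $c_1\sqrt{c_1D}\ge2$.

\medskip
\noindent{\bf Step 2.} Let $e,e'$ be the labels of the two columns of a probe. Given $(e,e')$, its entries are independent. If $e=e'$, they are symmetric. If $e\ne e'$, the variables $es_uz_u$ are i.i.d.\ with mean $p-q$, and are nonzero with probability $\omega=p+q-2pq$. Therefore
\[
\E\,\Xi=\kappa\big(\mu\mu^T-\mathrm{diag}(g_i)\big),\qquad\kappa=\tfrac12B(p-q)^2(1-\omega)^{\rho r-2}=\Theta(1/n).
\]
Each probe contributes a matrix of norm at most 2 whose square is diagonal. The sum of the expected squares has entries $O(B(f/n)^2g_i\rho r)=O(\log^{15}n)$. The Bernstein inequality gives $\|\Xi-\kappa\mu\mu^T\|=O(\log^8n)$ w.h.p. On the other hand, by \eqref{eq:mu},
\[
\kappa\|\mu\|_2^2\ge\kappa\|\mu\|_1^2/k=\Omega(\log^9n).
\]

Take $\xi$ of unit norm. By Davis--Kahan, after exchanging the names of the clusters if necessary, $\|\xi-\mu/\|\mu\|_2\|_2=O(\log^8n/(\kappa\|\mu\|_2^2))$. If $\xi_i$ and $\mu_i$ have different signs, then $|\mu_i|\le|\mu_i-\|\mu\|_2\xi_i|$. The sum of $|\mu_i|$ over such tags is thus at most
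\[
\sqrt k\,\big\|\mu-\|\mu\|_2\xi\big\|_2=O\Big(\frac{k\log^8n}{\kappa\|\mu\|_1}\Big)=O\Big(\frac{\|\mu\|_1}{\log n}\Big).
\]
An error of $1/n$ in $\xi$ does not affect this bound. By \eqref{eq:mu}, the aligned marking has bias at least $1/(2\log n)$.

\medskip
\noindent{\bf Step 3.} We apply Lemma~\ref{lem:round} repeatedly. While $\lambda<1$, the density at least doubles and the bias is multiplied by at least $c_1$. This lasts at most $\log\log n+1$ rounds. Once $\lambda\ge1$, a round gives $\lambda'\ge c_1D$ and $\beta'\ge c_1\beta$. In all subsequent rounds, $\beta'\ge\min(c_1,2\beta)$. So the bias stays above $(\log n)^{-O(1)}$ and reaches $c_1$ within $C'\log\log n$ rounds, where $C'$ depends only on $a,b$. The last round then gives $\rho\ge c_1$ and $\beta\ge c_1$.

Before that last round, the algorithm uses $O(B\log\log n)=O(n/C_0^2)$ probes, with a constant independent of $C_0$. For $C_0$ large this is at most $r/2$, so there are enough probes.

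\medskip
\noindent{\bf Step 4.} Condition on all labels and on a marking as above. The entries that define $\hat s_v$ have not been used before. Their weighted sum, multiplied by $s_v$, has mean $\frac{p-q}2\beta\rho r=\Omega(f)$ and variance $O(f)$. Hence $\P[\hat s_v\ne s_v]=O(1/f)$.

W.h.p.\ the labels in each part of the columns sum to $O(n^{2/3})$. The ideal sum $s_w\sum_vA_{wv}s_v$ of a node $w$ then has mean $\Omega(\sqrt f)$ and variance $O(\sqrt f)$. So for some constant $c>0$, it exceeds $c\sqrt f$ for all but $o(n)$ nodes w.h.p.

The number of ones of a column within its part of $V$ has second moment $O(f)$. By Cauchy--Schwarz, the expected number of nonzero terms $A_{wv}\hat s_v$ with $\hat s_v\ne s_v$ is $O(1)$ per column, and $O(n)$ in total. Thus w.h.p.\ only $o(n)$ nodes receive $c\sqrt f/2$ or more such terms. It follows that $\varepsilon(n)\to0$ in probability, and hence in expectation.

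\medskip
\noindent{\bf Required memory.} An untagged marking takes $O(n)$ bits. A tagged marking is a list of $O(n/\log n)$ entries of $O(\log n)$ bits. A probe takes $\mathrm{polylog}(n)$ bits w.h.p. The matrix $\Xi$ is kept as a list, which w.h.p.\ has $O(Bf^2\rho^2)=O(n/\log^2n)$ entries.

The top eigenvalue of $\Xi$ exceeds all others in absolute value by a factor $\Omega(\log n)$, and some coordinate vector has overlap at least $k^{-1/2}$ with $\xi$. Run $O(\log n)$ power iterations from each coordinate vector in turn, with $O(\log n)$-bit precision, and keep the result with the largest Rayleigh quotient. This finds $\pm\xi$ within $1/n$, in polynomial time and $O(k\log n)$ additional bits.

Step 4 holds $O(n/\sqrt f)$ counters at a time. We give each $O(\log f)$ bits, so that only the $o(n)$ nodes receiving more than $f$ terms can overflow. Finally, if any of the above bounds on memory or on the number of probes is exceeded, the algorithm stops and outputs an arbitrary partition. This happens with probability $o(1)$, and the memory is always $O(n)$ bits.

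\subsection{Proof of Lemma~\ref{lem:round}}

Consider one probe, with column labels $e,e'$. Each entry is nonzero with probability $\Theta(f/n)$, whatever the labels. Let $N$ be the number of marked nodes in its support. Since $y\ne0$ requires $N\ge1$, we have $\P[y\ne0]=O(\min(1,\lambda))$.

Condition on $e\ne e'$. Then $N$ is binomial with mean $\rho r\omega=\Theta(\lambda)$, and the $N$ nodes form a uniform subset of the marked nodes. Sampling them with replacement changes probabilities by $n^{-1+o(1)}$, which is negligible here. The nonzero terms $ez_ux_u$ then become $N$ independent signs with mean
\[
\zeta=\beta\,\frac{p-q}\omega\ge\beta\,\frac{a-b}{a+b}.
\]

For $N\ge1$, a tie has probability at most $1/2$, and the sign of the sum has mean $\Omega(\min(1,\zeta\sqrt N))$. Indeed, for odd $N$ this mean vanishes at $\zeta=0$, and its derivative in $\zeta$ is
\[
N\binom{N-1}{(N-1)/2}\Big(\frac{1-\zeta^2}4\Big)^{(N-1)/2}.
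\]
The derivative is nonnegative, and it is $\Omega(\sqrt N)$ for $\zeta\le N^{-1/2}$. For even $N$, the mean is the same as for $N-1$.

If $\lambda<1$, then $\P[N=1]=\Theta(\lambda)$. If $\lambda\ge1$, then $N\ge\max(1,\E N/2)$ with probability bounded below. In both cases, removing the conditioning gives $\P[y\ne0]=\Theta(\min(1,\lambda))$ and
\[
\E\big[ey1_{\{e\ne e'\}}\big]=\Omega\big(\min(1,\lambda)\,\beta^*\big),\qquad\beta^*=\min\big\{1,\beta\sqrt{\max(1,\lambda)}\big\}.
\]

For $w$ in the other set, $z_w$ is independent of $y$ given $(e,e')$. Hence
\[
\P[yz_w\ne0]=\Theta\big(\min(1,\lambda)f/n\big),\qquad\E[yz_ws_w]=(p-q)\,\E\big[ey1_{\{e\ne e'\}}\big].
\]
The probes are i.i.d. So $w$ is marked with probability $\Theta(\min\{1,(Bf/n)\min(1,\lambda)\})$, and $\E[x'_ws_w\mid x'_w\ne0]=\Omega(\beta^*)$.

It remains to prove concentration. Resampling one probe changes $x'$ only on the supports of the old and new probes. By the Efron--Stein inequality, $\sum_w|x'_w|$ and $\sum_wx'_ws_w$ have variance $O(Bf^2)=n^{1+o(1)}$. Their means are at least $n(\log n)^{-O(1)}$. By Chebyshev's inequality, both are within a factor 2 of their means with probability at least $1-n^{-1/2}$. This proves the lemma.

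\end{document}
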